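\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vI}{\mathbf{I}}
\newcommand{\vL}{\mathbf{L}}
\newcommand{\vN}{\mathbf{N}}
\newcommand{\vT}{\mathbf{T}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Point systems and favorite betrayal:\\ a short proof of a corrected form of Small's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We examine Small's theorem that a decisive ``Type 1 stage'' of an
election method, if it satisfies the Strong Favorite Betrayal
Criterion, is a point system with equal points for first and second
place. As printed the theorem is false, and we give a counterexample
with five candidates and strict rankings. The missing hypothesis is
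that a hyperplane separates the victory regions of two candidates.
This is automatic when each candidate has a single victory condition.
It also holds for every point system, so it cannot be weakened. Under
this hypothesis, and with at least three candidates, we obtain the
point system by averaging one identity over Condorcet cycles. If
ballots may have shared or unused ranks, the points can depend on how
many candidates occupy each rank. First and second place receive equal
points under the usual convention that points depend on rank alone and
do not increase down the ballot.
\end{abstract}

\tableofcontents

\section{Introduction}

By the theorem of Gibbard and Satterthwaite, a deterministic ranked
voting method with at least three possible winners and no dictator
will sometimes reward an insincere ballot
\cite{gibbard,satterthwaite}. One may still hope to protect the top of
the ballot. Small \cite{small} studied the following requirement.

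\begin{definition}
A method satisfies the \textbf{Strong Favorite Betrayal Criterion}
(SFBC) if, however the others vote, a voter can reach the best outcome
available to her with a ballot that has her favorite alone in first
place.
\end{definition}

The standard example is antiplurality voting, which elects the
candidate who is ranked last least often. It protects first place by
treating it exactly like second place. Small's main result
\cite[Theorem 9]{small} says that this is unavoidable within a class of
procedures called Type 1 stages: any such stage that satisfies SFBC and
five general criteria is a point system, with equal points for the
first two places.

That statement cannot be proved as printed, because it has a
counterexample. What we prove is that, with three or more candidates, a
stage meeting the five criteria is a point system \emph{if and only if}
a hyperplane separates the victory regions of two candidates. The proof
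therefore reaches every such stage for which the conclusion is true.
SFBC then makes the first two places equal, provided that points depend
on rank alone and do not increase down the ballot.

The argument in \cite{small} passes through eight earlier theorems,
tables of cases and a dimension count. Ours consists of one identity,
one average and one close election. It needs no induction, treats all
ballot designs at once, and does not use the Type 1 assumption.

The closest earlier work, apart from \cite{small}, is the
characterization of scoring rules by their behavior when electorates
are merged. This is due to Smith \cite{smith} and Young \cite{young},
and was extended to general ballots by Myerson \cite{myerson} and
Pivato \cite{pivato}. The first half of our theorem is a variant of
their results. The plan of separating victory regions and testing the
normal vectors on symmetric profiles comes from that literature,
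although we assume none of its theorems. Recovering scores from
pairwise margins by row sums is also a familiar device \cite{zwicker}.
Our counterexample maximizes a linear score over orderings of the
candidates, as do the rules studied by Conitzer, Rognlie and Xia
\cite{crx}.

\section{Ballot Design}

There are $n\ge3$ candidates, numbered $1,\dots,n$. A ballot $b$ gives
each candidate $i$ a rank $b(i)$ from a finite list. As in
\cite{small}, ranks may be shared or left unused. For a permutation
$\sigma$ of the candidates, the relabeled ballot $\sigma b$ gives
$\sigma i$ the rank $b(i)$. We say that $f$ \emph{heads} a ballot if
$f$ is alone in first place. The set $B$ of legal ballots is closed
under relabeling, and each candidate heads some legal ballot.

Candidate $i$ on $b$ and candidate $\sigma i$ on $\sigma b$ are said to
occupy the same \emph{spot}. A spot is thus a rank, together with the
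number of candidates in each rank of the ballot. When the ballots are
strict rankings (no shared or unused ranks), a spot is simply a rank.

\section{Criteria}\label{sec:criteria}

Besides SFBC, Small's theorem assumes the following.
\begin{enumerate}
\item Anonymity: only the number of ballots of each kind matters.
\item Neutrality: relabeling the candidates on all ballots relabels the
winner in the same way.
\item No Turnout Quota: multiplying all ballot counts by a common
factor changes nothing.
\item Linearity: victory is decided by finitely many strict,
homogeneous linear inequalities in the ballot counts.
\item Decisiveness: there is a single winner unless one of the linear
expressions being tested is zero.
\end{enumerate}
Following the wording of that theorem, we impose these criteria on the
stage itself.

\section{Outline}

Sections \ref{sec:formalism} and \ref{sec:types} contain the
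definitions. The proof occupies Sections \ref{sec:cycles} to
\ref{sec:top}, and the counterexample is in Section \ref{sec:example}.
Section \ref{sec:other} explains why the remaining qualifications are
needed. Section \ref{sec:ties} shows that, for Type 1 stages, equality
of the first two places does not depend on how ties are settled.

\section{Formalism}\label{sec:formalism}

\subsection{Profiles as Vectors}

We use the geometric setting of Saari \cite{saari} and Small, without
dividing by the number of voters. A \emph{profile} is a vector
$\vp\in\mathbb{R}^B$ with nonnegative entries. We write $\ve_b$ for the
profile consisting of the single ballot $b$, $\vI$ for the vector of
ones, and $(\vp,\vv)$ for the inner product. Permutations act on
vectors by $\sigma\ve_b=\ve_{\sigma b}$, and they preserve inner
products.

\subsection{Stages}

\begin{definition}
A \textbf{stage} is generated by a finite set $V$ of nonzero vectors.
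For each permutation $\sigma$ it has the victory condition
\[
 (\vp,\sigma\vv)>0\quad\text{for all }\vv\in V,
\]
which elects candidate $\sigma1$. Conditions that elect different
candidates must be mutually exclusive.
\end{definition}

The first four criteria are built into this definition. Let $W_i$ be
the set of profiles meeting some condition for $i$, and call its
closure $R_i$ the \emph{victory region} of $i$. In a decisive stage the
sets $W_i$ cover all profiles outside finitely many hyperplanes. Hence
\begin{equation}\label{eq:regions}
 \sigma R_i=R_{\sigma i},\qquad\text{and every profile lies in some }R_i.
\end{equation}
Each $W_i$ is then nonempty and open in the set of profiles. In
particular $R_i$ has interior points, and $W_i$ meets no other region
$R_j$.

The \emph{outcome} at $\vp$ is the set of candidates $i$ with
$\vp\in R_i$. It is a tie if it has several members. For definiteness,
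ties are settled by a fair lottery, which voters judge by expected
utility.

\begin{definition}
A stage is a \textbf{point system} if there are vectors
$\vT_1,\dots,\vT_n$ with $\sigma\vT_i=\vT_{\sigma i}$ such that the
outcome at every $\vp$ consists of the candidates with the largest
total $(\vp,\vT_i)$.
\end{definition}

Here $\vT_i(b)$ is the number of points that ballot $b$ awards to $i$.
The equation $\sigma\vT_i=\vT_{\sigma i}$ says exactly that the award
depends only on the spot that $i$ occupies. With strict rankings these
are the positional methods.

\subsection{Boundaries}\label{sec:boundaries}

\begin{definition}
A stage is \textbf{separated} if some nonzero vector $\vv$ has
$(\vp,\vv)\ge0$ on $R_1$ and $(\vp,\vv)\le0$ on $R_2$.
\end{definition}

Every point system is separated by $\vT_1-\vT_2$, which is nonzero
because $R_1\ne R_2$.

A decisive stage with one victory condition per candidate is also
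separated, however many inequalities the condition contains. Indeed,
$W_1$ and $W_2$ are then disjoint nonempty convex sets. The separating
hyperplane theorem gives $\vv\ne0$ and $c$ with
$(\vp,\vv)\ge c\ge(\vq,\vv)$ for all $\vp\in W_1$ and $\vq\in W_2$.
Scaling $\vp$ and $\vq$ toward zero shows that $c=0$. This covers the
stages with one normal vector per pair of candidates, in which the
winner must beat every rival. That is the case to which \cite{small}
seeks to reduce all the others.

\section{Voter Incentives and Geometry}\label{sec:types}

Suppose that a close race between $i$ and $j$ turns on the sign of
$(\vp,\vv)$. Voters on the side of $i$ will want a ballot where $\vv$
is largest, and those on the side of $j$ will want one where it is
smallest. This motivates Small's classification, of which we need one
class.

\begin{definition}
A vector \textbf{fits} the ordered pair $(i,j)$ of distinct candidates
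if its largest entry is positive, its smallest entry is negative, and
\begin{itemize}
\item every candidate other than $j$ heads a ballot with the largest
entry;
\item every candidate other than $i$ heads a ballot with the smallest
entry.
\end{itemize}
A stage is of \textbf{Type 1} if each of its vectors fits exactly one
ordered pair.
\end{definition}

\section{Type 1 Stages}

Until the end of Section \ref{sec:top} we consider any decisive stage
that is separated by a vector $\vv$, whether or not it is of Type 1.

\subsection{Separated Stages and Condorcet Cycles}\label{sec:cycles}

We first make the separating vectors symmetric. For $i\ne j$, put
\[
 \vN_{ij}=\sum_{\sigma1=i,\ \sigma2=j}\sigma\vv\;-\sum_{\sigma1=j,\ \sigma2=i}\sigma\vv .
\]
By (\ref{eq:regions}), each term, taken with its sign, has nonnegative
inner product with every profile in $R_i$. Thus
\begin{equation}\label{eq:normals}
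 \vN_{ji}=-\vN_{ij},\qquad
 \sigma\vN_{ij}=\vN_{\sigma i,\sigma j},\qquad
 (\vp,\vN_{ij})\ge0\ \text{ on }R_i .
\end{equation}
The terms are nonzero vectors, so the inequality is strict at interior
points of $R_i$.

Now let $\rho$ permute all $n$ candidates in a single cycle, and let
$b$ be any ballot. The Condorcet profile
$\vp=\sum_{t=1}^{n}\rho^{-t}\ve_b$ is unchanged by $\rho$. It lies in
some victory region, so by (\ref{eq:regions}) it lies in all of them.
Then (\ref{eq:normals}) gives
\[
 0=(\vp,\vN_{1,\rho1})=\sum_{t=1}^n(\ve_b,\rho^t\vN_{1,\rho1})
  =\sum_{k=1}^n\vN_{k,\rho k}(b).
\]
Since $b$ was arbitrary, the vectors add up to zero around every cycle
through all the candidates:
\begin{equation}\label{eq:cycle}
 \sum_{k=1}^n\vN_{k,\rho k}=0 .
\end{equation}

\subsection{Separated Stages are Point Systems}\label{sec:points}

Fix $i\ne j$, and average (\ref{eq:cycle}) over the $(n-2)!$ cycles
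that contain the step $i\to j$. Each remaining candidate $k$ directly
follows $j$ in a fraction $1/(n-2)$ of these cycles, and directly
precedes $i$ in the same fraction. The steps $k\to l$ and $l\to k$
between remaining candidates are equally frequent, so they cancel. We
are left with
\[
 \vN_{ij}=\frac1{n-2}\sum_{k\ne i,j}(\vN_{ik}-\vN_{jk}).
\]
Define $\vT_i=\frac1n\sum_{k\ne i}\vN_{ik}$. Then
$\sigma\vT_i=\vT_{\sigma i}$, and
\[
 \vT_i-\vT_j=\frac{2\vN_{ij}+(n-2)\vN_{ij}}{n}=\vN_{ij}.
\]

By (\ref{eq:normals}), candidate $i$ has the largest total throughout
$R_i$. Conversely, suppose that $i$ has the largest total at $\vp$,
possibly shared, and let $\vq$ be an interior point of $R_i$. For
$\varepsilon>0$, candidate $i$ is the sole leader at
$\vp+\varepsilon\vq$. That profile lies in no other region, so it lies
in $R_i$. Letting $\varepsilon\to0$ gives $\vp\in R_i$. The stage is
therefore a point system.

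\subsection{First and Second Place}\label{sec:top}

Now assume SFBC. Take any points $\vT_i$ that describe the stage, and
write $\vN_{12}=\vT_1-\vT_2$. We \emph{normalize} the points by
subtracting, on each ballot, its smallest award from all of its awards.
Let $M>0$ be the largest award that remains on any ballot. By
relabeling, the largest entry of $\vN_{12}$ is $M$. Any ballot with
that entry awards $M$ to candidate 1.

Let $\vg_i$ consist of one copy of each ballot that awards $M$ to $i$.
In this profile $i$ has some total $\alpha$, and by symmetry all the
others have a common total $\beta$. Every ballot gives somebody zero,
so $\beta<\alpha$. In $\vg=\vg_1+\vg_2$, candidates 1 and 2 therefore
share the lead with $\alpha+\beta$ points, against $2\beta$ for the
rest.

Consider a voter who prefers 1 to 2 and whose favorite is
$f\in\{1,3\}$. Among the ballots headed by $f$, choose one, $a$, where
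$\vN_{12}$ is largest. Let $a'$ be $a$ with candidates 1 and 2
exchanged. Suppose that the other voters cast $K\vg+\ve_{a'}$, where
the integer $K$ is so large that only 1 or 2 can win. If our voter
casts $b$, the margin of 1 over 2 is
\[
 \vN_{12}(b)-\vN_{12}(a).
\]
With $f$ at the head of her ballot she can at best produce a tie. If
$\vN_{12}(a)$ were less than $M$, another ballot would elect 1
outright, contrary to SFBC. Hence $a$ awards $M$ to candidate 1.

Taking $f=1$ shows that a first place earns $M$. Taking $f=3$ gives a
ballot on which a lower place earns $M$, which is at least what first
place earns on that ballot. If the ranks carry points
$s_1\ge s_2\ge\cdots$, this forces $s_1=s_2$. Together with Section
\ref{sec:boundaries}, we have proved the corrected theorem:

\begin{theorem}\label{thm:main}
Consider a stage with at least three candidates that satisfies
Anonymity, Neutrality, No Turnout Quota, Linearity and Decisiveness.
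\begin{enumerate}
\item[(a)] The stage is a point system if and only if it is separated.
In particular, it is a point system if each candidate has a single
victory condition.
\item[(b)] If the stage is separated and satisfies SFBC, the largest
normalized award is attached both to a first-place spot and to a lower
spot. If, in addition, the points depend on rank alone and do not
increase down the ballot, then first and second place receive equal
points.
\end{enumerate}
\end{theorem}

For strict rankings, a separated stage meeting the five criteria and
SFBC is thus a positional method with $s_1=\max(s_2,\dots,s_n)$.

\subsection{A Type 1 Stage that is not a Point System}\label{sec:example}

We now show that separation does not follow from Small's hypotheses.
The idea is to run antiplurality voting with bonuses, which are
computed from a feature of the ballot that a voter can choose
independently of her first and last places.

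Take five candidates and strict rankings, and read ranks modulo 5. Put
ballots $b$ and $b'$ in the same \emph{class} if there are
$\lambda\not\equiv0$ and $\mu$ with $b'(i)\equiv\lambda b(i)+\mu$ for
all $i$. There are six classes of 20 ballots each. An affine map is
determined by its values at two points. So each class contains exactly
one ballot with any two prescribed candidates in first and last place,
and it puts each candidate in each rank four times.

Relabeling the candidates permutes the classes. The relabelings that
fix all six form a normal subgroup of the symmetric group on five
letters. This subgroup acts freely on a class, so its order is at most
20. The normal subgroups have orders 1, 60 and 120, so it is trivial.

Number the classes $1,\dots,6$, and let $\vu(b)$ be the number of the
class of $b$. We have just seen that $\sigma\vu\ne\vu$ unless $\sigma$
is the identity. Let $\vL_i(b)$ be 1 if $b$ ranks $i$ last, and 0
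otherwise. Give candidate $i$ the score
\[
 S_i(\vp)=\max_{\sigma1=i}\,(\vp,\sigma\vu)\;-\;(\vp,\vL_i),
\]
and elect the candidate with the highest score. The first term is the
bonus. It depends only on how many ballots are cast in each class.

\emph{The rule is a decisive stage.} Let $V$ consist of the vectors
\[
 \vv_\tau=(\vu-\tau\vu)+\vL_{\tau1}-\vL_1\qquad(\tau1\ne1).
\]
The victory condition for a permutation $\sigma$ with $\sigma1=i$ says
that $(\vp,\sigma\vu-\vL_i)>S_j(\vp)$ for all $j\ne i$. Some such
condition holds exactly when $i$ alone has the highest score. If the
highest score is shared, some $(\vp,\sigma\vv_\tau)$ is zero.

Moreover, $R_i$ is exactly the set where $i$ has the highest score,
shared or not. One inclusion follows from continuity. For the other,
add a small equal amount of every ballot that does not rank $i$ last.
There are 16 of these in each class, so all bonuses rise equally and
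$i$ becomes the sole leader.

\emph{It is of Type 1.} Write $j=\tau1$. The vector $\vu-\tau\vu$ is
constant on classes, and its entries sum to zero. The largest entry of
$\vv_\tau$ is therefore positive. It occurs exactly on the ballots that
rank $j$ last and lie in a class maximizing $\vu-\tau\vu$. The
candidates heading these ballots are precisely those other than $j$.
Likewise, the smallest entry is negative, and the candidates heading
its ballots are precisely those other than 1. So $\vv_\tau$ fits
$(1,j)$ and no other pair.

\emph{It satisfies SFBC.} Suppose that a voter with favorite $f$
obtains the outcome $X$ by casting $b$. We replace $b$ by a ballot of
the same class headed by $f$. This leaves all bonuses unchanged, and we
are still free to choose who is last.

If $b$ does not rank $f$ last, keep the same last place, and no score
changes. Otherwise choose a new last place $y\ne f$ as follows: take
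$y$ outside $X$ if $X$ has one member, and take the voter's least
preferred member of $X$ if it has several. Then $S_f$ rises by one,
$S_y$ falls by one, and the other scores stay fixed. The new outcome is
$\{f\}$, or the nonempty set $X\setminus\{y\}$, or their union. None of
these is worse for the voter than $X$.

\emph{It is not a point system.} Consider the profile $\vp=\vu$, which
has 420 voters. Every candidate appears in every rank 84 times, so all
five totals are equal in any point system. But for every $\tau$ with
$\tau1\ne1$,
\[
 (\vu,\vv_\tau)=(\vu,\vu-\tau\vu)=\tfrac12\,\|\vu-\tau\vu\|^2>0,
\]
so our stage elects candidate 1 outright. The difference is not a
matter of breaking ties. Candidate 1 wins throughout a neighborhood of
$\vu$, whereas any point system with $\vT_1\ne\vT_2$ puts 2 strictly
ahead of 1 somewhere in that neighborhood. We conclude:

\begin{theorem}\label{thm:example}
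With five candidates and strict rankings, there is a Type 1 stage that
satisfies SFBC and all five criteria of Section \ref{sec:criteria}, and
is not a point system.
\end{theorem}

The step of \cite{small} that fails here is the claim, argued in its
Sections 7.3 and 7.4, that a Type 1 stage needs only the relabelings of
a single vector. The tables used there have one inequality per rival in
each condition, while our stage has 24.

\subsection{The Other Qualifications are Needed}\label{sec:other}

The remaining qualifications in Theorem \ref{thm:main} are also forced,
even for separated Type 1 stages in methods that satisfy SFBC.

With two candidates, majority rule meets all the criteria and has
$s_1>s_2$. With three, the points $(1,0,1)$ describe antiplurality
voting with the last two ranks exchanged. None of the criteria can
detect that exchange, so a convention on the order of the points is
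needed to single out \emph{second} place.

Next, allow all ways of assigning three ranks to three candidates, and
run antiplurality voting after discarding every ballot with a shared
rank. A lone ballot with ranks $(1,1,2)$ or $(1,1,3)$ produces a
three-way tie. Points that depended on rank alone would therefore all
be equal. So on general ballots the points must be allowed to depend on
the spot.

Finally, Decisiveness must hold for the stage, and not only for a
longer procedure that contains it. The vectors $\vL_j-\vL_1-\vI/10$,
for $j\ne1$, generate a Type 1 stage that elects nobody near the
profile $\vI$. If we apply antiplurality voting whenever this stage
elects nobody, the combined procedure is antiplurality voting itself.

\section{Ties and SFBC}\label{sec:ties}

Section \ref{sec:top} used one fact about ties: a voter who prefers 1
to 2 prefers a win for 1 to a tie between them. For a decisive,
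separated stage of Type 1, the conclusion $s_1=s_2$ can be reached
without it.

Near the positive profile $\vg+\vI$, every point of the hyperplane
$(\vp,\vN_{12})=0$ lies in $R_1\cap R_2$, and so meets no victory
condition. By Decisiveness, this piece of the hyperplane is covered by
the finitely many hyperplanes of the stage. Hence $\vN_{12}$ is a
nonzero multiple of one of the stage's vectors, and it fits exactly one
pair $(i,j)$. Its negative fits only $(j,i)$. Exchanging candidates 1
and 2 negates $\vN_{12}$, so this exchange must swap $i$ and $j$. Thus
$\{i,j\}=\{1,2\}$, and candidate 3 heads a ballot where $\vN_{12}$ is
largest. This is all that we used to deduce $s_1=s_2$ from
$s_1\ge s_2\ge\cdots$.

\section{Conclusions}

With three or more candidates, a decisive stage is a point system
exactly when it is separated. The proof rests on the fact that a
Condorcet profile ties all the candidates. SFBC enters only afterward,
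when it forces the largest award to be available both in first place
and below it. Without separation, a Type 1 stage can protect every
voter's favorite and still not be a point system.

\begin{thebibliography}{10}

\bibitem{gibbard}
A.~Gibbard, ``Manipulation of voting schemes: a general result'',
{\em Econometrica}, vol.~41, pp.~587--601, 1973.

\bibitem{satterthwaite}
M.~A. Satterthwaite, ``Strategy-proofness and Arrow's conditions'',
{\em Journal of Economic Theory}, vol.~10, pp.~187--217, 1975.

\bibitem{small}
A.~Small, ``Geometric construction of voting methods that protect
voters' first choices'', arXiv:1008.4331, 2010.

\bibitem{smith}
J.~H. Smith, ``Aggregation of preferences with variable electorate'',
{\em Econometrica}, vol.~41, pp.~1027--1041, 1973.

\bibitem{young}
H.~P. Young, ``Social choice scoring functions'',
{\em SIAM Journal on Applied Mathematics}, vol.~28, pp.~824--838, 1975.

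\bibitem{myerson}
R.~B. Myerson, ``Axiomatic derivation of scoring rules without the
ordering assumption'', {\em Social Choice and Welfare}, vol.~12,
pp.~59--74, 1995.

\bibitem{pivato}
M.~Pivato, ``Variable-population voting rules'',
{\em Journal of Mathematical Economics}, vol.~49, pp.~210--221, 2013.

\bibitem{zwicker}
W.~S. Zwicker, ``The voters' paradox, spin, and the Borda count'',
{\em Mathematical Social Sciences}, vol.~22, pp.~187--227, 1991.

\bibitem{crx}
V.~Conitzer, M.~Rognlie and L.~Xia, ``Preference functions that score
rankings and maximum likelihood estimation'',
{\em Proceedings of IJCAI}, pp.~109--115, 2009.

\bibitem{saari}
D.~G. Saari, {\em Basic Geometry of Voting}, Springer, Berlin, 1995.

\end{thebibliography}

\end{document}
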